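# Inapproximability of inferences in credal networks of bounded treewidth under epistemic irrelevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of lower and upper probabilities in credal networks under epistemic irrelevance. Under strong independence, this task has a fully polynomial approximation scheme when treewidth and cardinality are bounded, and an exact polynomial algorithm on binary polytrees. Whether either result carries over to epistemic irrelevance was left open in 2013. We prove that telling an upper probability close to 1 from one close to 0 is EXP-complete on binary networks of treewidth at most 6. This excludes an approximation scheme without any complexity assumption. On binary polytrees, the same problem is NP-hard and exact inference is #P-hard.

## 1. Introduction

Whereas a Bayesian network needs an exact value for each conditional probability, a *credal network* only needs a set of plausible values [1]. Such models are used when the data are too scarce to fix the parameters, for instance in cautious classification [2] and sequence labelling [3]. Surveys can be found in [4, 5].

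The predictions of a credal network rest on lower and upper probabilities, which depend on how the graph is read. Under *strong independence*, the model stands for the Bayesian networks whose parameters lie in the given sets. Under *epistemic irrelevance*, the conditional distribution of a node may vary with all its non-descendants, provided that it stays in the set selected by its parents.

For strong independence, Fagiuoli and Zaffalon [6] gave an exact polynomial algorithm on binary polytrees. Mauá, de Campos and Zaffalon [7] gave a fully polynomial-time approximation scheme (FPTAS) for networks of bounded treewidth and bounded variable cardinality. For epistemic irrelevance, de Cooman et al. [8] gave a polynomial algorithm on trees, and De Bock [5] extended its recursions to certain inferences on other graphs. Mauá et al. [9, 10] showed that trees are NP-hard under strong independence, so the epistemic reading can be the easier one. They also proved that exact epistemic inference is NP-hard on ternary polytrees and $\mathrm{NP}^{\mathrm{PP}}$-hard in general. Two questions were left open [9, §1]. Does the FPTAS have an epistemic counterpart? Are binary polytrees tractable under epistemic irrelevance?

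We answer both questions negatively, the first unconditionally and the second unless P = NP. Our results concern the marginal probability of one node, with no evidence and at most two parents per node. They exclude every constant additive error below $1/2$.

The reductions of [9, 10] for the epistemic case use networks on which both readings give the same answer. At bounded treewidth and cardinality, the scheme of [7] approximates such instances, so a proof of inapproximability has to exploit the difference between the readings. We show that a root with a narrow interval can compute the expected *absolute value* of a formula, and that this quantity can measure the cuts of an arbitrary graph. For EXP-hardness, we combine this device with the no-signaling proofs of Kalai, Raz and Rothblum [11], which were earlier used for the hardness of linear programming in [12]. We also borrow instance hiding [13], parity boxes [14, 15] and Valiant's amplification [16].

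Section 2 recalls credal networks and no-signaling games. Section 3 gives a general reduction and applies it first to bounded treewidth and then to binary polytrees. The proofs are in the appendix. The exact complexity class of the polytree problem remains open.

## 2. Preliminaries

This section fixes the notation and states the result on games that we use.

### 2.1. Credal networks

All variables take values in $\{-1,+1\}$, with $+1$ read as true. A credal network $\mathcal N$ is a directed acyclic graph with a variable $X_v$ at each node $v$. For every value $x_{\mathrm{pa}(v)}$ of the parents, it specifies a closed interval $K_v(x_{\mathrm{pa}(v)})\subseteq[0,1]$, with rational endpoints, for the probability of $X_v=+1$. A node is *precise* if all its intervals are points, and *vacuous* if they all equal $[0,1]$.

We write $\mathrm{nd}(v)$ for the nodes other than $v$ that cannot be reached from $v$. A set $A$ of nodes is *ancestral* if it contains the parents of its members. It then induces a network $\mathcal N_A$. A *polytree* has no undirected cycle. The *treewidth* of a network is that of its moral graph, in which each node forms a clique with its parents.

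**Definition 1** ([1, 5, 9]). The epistemic extension $\mathcal E(\mathcal N)$ is the set of joint distributions $P$ such that, for every node $v$,
$$
P(X_v=+1\mid x_{\mathrm{nd}(v)})\in K_v(x_{\mathrm{pa}(v)})\qquad\text{whenever }P(x_{\mathrm{nd}(v)})>0. \tag{1}
$$

The upper expectation $\overline{\mathbb E}$ and the upper probability $\overline P$ are maxima over $\mathcal E(\mathcal N)$.

**Example 1.** Take two isolated nodes $C$ and $V$, with intervals $[0.4,0.6]$ and $[0.45,0.55]$. Under strong independence, the largest value of $\mathbb E[CV]$ is $0.2\cdot0.1=0.02$. The distribution $P(c,v)=(1+0.1\,cv)/4$ satisfies (1) and gives $\mathbb E[CV]=0.1$. Since (1) forces $|\mathbb E[V\mid C]|\le0.1$, we have $\overline{\mathbb E}[CV]=0.1$.

### 2.2. Approximate inference and decision

**Definition 2.** An instance of GAP is a network with $N$ nodes and a distinguished node $O$. It is *high* if $\overline P(O=+1)\ge1-2^{-N^{1/3}}$, and *low* if $\overline P(O=+1)\le2^{-N^{1/3}}$. The task is to decide which case holds, given that one of them does.

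After clearing denominators, (1) is a linear system in $2^N$ unknowns. Exact inference, and hence GAP, can therefore be solved in exponential time [1, 5].

For large $N$, GAP is solved by any approximation of $\overline P(O=+1)$ with a constant additive error below $1/2$, or within a factor $2^{N^{1/4}}$. The same holds for lower probabilities, because $\underline P(O=-1)=1-\overline P(O=+1)$. It is also solved by computing the set-valued prediction for $O$ under the 0/1 loss: the class $+1$ is maximal, or equivalently E-admissible [17], exactly when $\overline P(O=+1)\ge1/2$.

### 2.3. No-signaling games

In a game with $k$ provers, a verifier draws a uniform bit string $r$ and sends a question $g_i(r)\in\{0,1\}^m$ to prover $i$. It receives answers $a_i\in\{0,1\}^b$ and evaluates a predicate $\mathrm{Acc}(r,a_1,\dots,a_k)$. A strategy assigns a distribution of answers to every tuple of questions. It is *no-signaling* if the joint law of the answers of any set of provers depends only on the questions of that set.

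**Theorem** (Kalai, Raz and Rothblum [11]; see also [18, §1]). *Every language $L\in\mathrm{EXP}$ has a polynomial-time verifier, with $k,m,b$ polynomial in the length of the input $\omega$, such that:*

- *if $\omega\in L$, there are functions $f_i$ for which the answers $a_i=f_i(g_i(r))$ are rejected with negligible probability;*
- *if $\omega\notin L$, every no-signaling strategy is accepted with probability at most $1/2$.*

Here negligible means eventually smaller than every inverse polynomial in $|\omega|$.

## 3. Approximate inference for the epistemic extension

We first reduce the estimation of an expected cut, in any network, to GAP. Two choices of that network then give our main results.

### 3.1. General case

We start from three standard properties of the extension (cf. [5]).

**Lemma 1.** *Let $\mathcal N$ be a credal network.*

*(a) For $P\in\mathcal E(\mathcal N)$, condition (1) remains true when $\mathrm{nd}(v)$ is replaced by any $U$ with $\mathrm{pa}(v)\subseteq U\subseteq\mathrm{nd}(v)$. In particular, the marginal of $P$ on an ancestral set $A$ belongs to $\mathcal E(\mathcal N_A)$.*

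*(b) If $A$ is ancestral and each $v\notin A$ is precise, with table $p_v$, then $\mathcal E(\mathcal N)$ consists exactly of the distributions*
$$
P_A(x_A)\prod_{v\notin A}p_v(x_v\mid x_{\mathrm{pa}(v)}),\qquad P_A\in\mathcal E(\mathcal N_A).
$$

*(c) If $\mathcal N$ is a disjoint union of networks $\mathcal N_j$, every product of members of the $\mathcal E(\mathcal N_j)$ belongs to $\mathcal E(\mathcal N)$. Under any $P\in\mathcal E(\mathcal N)$, the law of $\mathcal N_j$ given the other components belongs to $\mathcal E(\mathcal N_j)$.*

A *gate* is a map $\varphi(a,b)=c_0+c_1a+c_2b+c_3ab$ from $[-1,1]^2$ to $[-1,1]$, with rational coefficients. We also allow gates with one argument. A *formula* is a tree of gates whose leaves are distinct nodes of a network. To *attach* it, we add one precise node per gate, equal to $+1$ with probability $(1+\varphi(a,b))/2$ when its parents have values $a,b$.

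By Lemma 1(b), the two parents of a gate are independent given the original network. By induction, the conditional mean of the last node $O$ is the value of the formula $S$, and so
$$
\overline{\mathbb E}[O]=\overline{\mathbb E}[S], \tag{2}
$$
where the right side is computed in the original network.

Now fix a *base network* $\mathcal B$ and a rational $0<\eta\le1/2$. We add the following nodes:

- roots $C_1,\dots,C_d$, called *coins*, with intervals $[\mu_j-\eta,\mu_j+\eta]\subseteq[0,1]$;
- a root $V$ with interval $[\frac{1-\eta}2,\frac{1+\eta}2]$;
- for each non-vacuous node $u$ of $\mathcal B$, a vacuous child $M_u$, called its *mask*.

Let $\mu$ be the *nominal* law of the coins, under which they are independent and $C_j=+1$ with probability $\mu_j$.

**Lemma 2.** *Let $S$ be a formula over the coins and the nodes of $\mathcal B$. Attach the formula $V\cdot\prod_uM_u\cdot S$, with last node $O$. Then*
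$$
\eta\,\Phi\le\overline{\mathbb E}[O]\le\eta\,(\Phi+d\eta),\qquad\text{where}\quad\Phi=\max_{P_0\in\mathcal E(\mathcal B)}\mathbb E_{P_0\otimes\mu}|S|.
$$

A linear function of independent interval-valued marginals is optimized by choosing each endpoint according to the sign of its coefficient (see, e.g., [19, Lemma 2]). Under epistemic irrelevance, $V$ can make this choice separately for every value of the other nodes. The intervals of the coins absorb the resulting dependence, and the masks keep the constraints of $\mathcal B$ exactly satisfied.

We next choose $S$. Let $H$ be a loopless multigraph on $\{1,\dots,n\}$ with a nonempty edge multiset $E$. For $y\in\{-1,+1\}^n$, let $\mathrm{cut}_H(y)$ count the edges whose ends have different signs. Given a rational $\gamma\in(0,1]$, put
$$
T=n+|E|,\qquad D=90n^3,\qquad\theta_i=6(3n^3+2ni^2+i),\qquad p=\frac{\gamma}{2T^5D}.
$$
To each vertex or edge $a$ we associate a switch $I_a$ and a noise $R_a$, each an affine function of its own coin. Their nominal laws are:

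- $I_a$ equals $1$ with probability $p$, and $0$ otherwise;
- for a vertex $i$, $R_i$ equals $2$ with probability $1/3$, and $-1$ otherwise;
- for an edge $e$, $R_e$ is a uniform sign.

Define
$$
S=\frac1{TD}\Big(\sum_{i=1}^nI_i\,(\theta_i+y_iR_i)+\sum_{e=\{i,j\}\in E}I_e\,(-\theta_i-\theta_j+R_e)\Big). \tag{3}
$$

**Lemma 3.** *The expression (3) is a formula. Let $\kappa=p^3(1-p)^{T-3}/(9TD)$. There is a rational $c\in[0,1]$, computable in polynomial time, such that for every $y$,*
$$
0\le\mathbb E_\mu|S|-c-\kappa\,\mathrm{cut}_H(y)\le\kappa\gamma/2 .
$$

Each $y_i$ occurs only once in (3). The incidences of $H$ are stored in the coefficients, so they add no cycle to the network. The following example shows how an edge is detected.

**Example 2.** Suppose that exactly the switches of $i$, $j$ and $e=\{i,j\}$ are on. The constants cancel, leaving $U+R_e$ with $U=y_iR_i+y_jR_j$. Averaging $|U+R_e|$ over $R_e$ gives $\max(|U|,1)$.

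| Signs | Values of $\lvert U\rvert$ | Probabilities | $\mathbb E\lvert U+R_e\rvert$ |
|---|---|---|---|
| $y_i=y_j$ | $4,\ 1,\ 2$ | $1/9,\ 4/9,\ 4/9$ | $16/9$ |
| $y_i\ne y_j$ | $0,\ 3$ | $5/9,\ 4/9$ | $17/9$ |

The resulting gap is inverse polynomial, which is enough for Valiant's amplification [16].

**Lemma 4.** *Given a network with a node $O$ and rationals $\tau\in[-1,1]$ and $\Delta\in(0,1]$, one can build an instance of GAP that is high if $\overline{\mathbb E}[O]\ge\tau+\Delta$ and low if $\overline{\mathbb E}[O]\le\tau-\Delta$. It consists of disjoint copies of the network, with a formula attached to the copies of $O$. The time is polynomial in the input length and $1/\Delta$.*

When the vertices of $H$ are the nodes of $\mathcal B$, write
$$
\mathrm{val}(\mathcal B,H)=\max_{P_0\in\mathcal E(\mathcal B)}\mathbb E_{P_0}[\mathrm{cut}_H].
$$

**Proposition 1.** *Given $\mathcal B$, $H$ and rationals $\beta\in[0,|E|]$ and $\gamma\in(0,1]$, the constructions of Lemmas 2–4 yield an instance of GAP that is high if $\mathrm{val}(\mathcal B,H)\ge\beta$ and low if $\mathrm{val}(\mathcal B,H)\le\beta-2\gamma$. The time is polynomial in the input length and $1/\gamma$.*

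### 3.2. The case of bounded treewidth

We want a base network that plays a no-signaling game. The difficulty is that precise roots supply independent bits, whereas the questions $g_i(r)$ are correlated. We therefore pass to games of another form.

**Definition 3.** A *view game* has independent uniform bits $Q_1,\dots,Q_\ell$ and a list of respondents. Each respondent has a nonempty subset of the bits, called its *view*, and returns a string of fixed length. A Boolean circuit, the *referee*, reads all bits and answers, and accepts or rejects. A strategy assigns a distribution of answers to each value of the bits. It *respects the views* if the joint law of the answers of any set of respondents depends only on the union of their views.

**Lemma 5.** *For every $L\in\mathrm{EXP}$, there is a polynomial-time map from inputs $\omega$ to a view game and a positive integer $\Gamma\le\mathrm{poly}(|\omega|)$ such that, for all long enough $\omega$:*

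- *if $\omega\in L$, some deterministic strategy, in which each answer is a function of its own view, is rejected with probability at most $1/(4\Gamma)$;*
- *if $\omega\notin L$, every strategy that respects the views is rejected with probability at least $1/(2\Gamma)$.*

The proof first makes each question uniform by placing it on a random line, as in [13]. A chain of respondents then links the verifier's randomness to an independent copy of that question, exchanging one coordinate at a time.

We now describe the base network. Each answer bit is split into one *share* for every bit in its respondent's view, and is decoded as the product of these shares, as in [14, 15]. Write the referee, including this decoding, as a circuit of $G$ NAND gates. The network $\mathcal B$ contains:

- a precise root $\bot$, always equal to $-1$;
- a path $W_1\to\cdots\to W_{\ell+G}$ of vacuous nodes, the last $G$ of which stand for the NAND gates;
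- for each $\nu\le\ell$, a path that starts at a precise uniform root $Q_\nu$, passes through one vacuous node for each share assigned to $Q_\nu$, and ends at $W_\nu$.

For each NAND gate with inputs $a,b$ and output $w$, the multigraph $H$ contains the triangles $(a,w,\bot)$, $(b,w,\bot)$ and $(a,b,w)$, with the loop omitted if $a=b$. One more edge joins $\bot$ to the output of the circuit.

**Lemma 6.** *If a deterministic strategy, with each answer a function of its own view, is rejected with probability $\varepsilon$, then $\mathrm{val}(\mathcal B,H)\ge6G+1-\varepsilon$. If every strategy that respects the views is rejected with probability at least $\varepsilon$, then $\mathrm{val}(\mathcal B,H)\le6G+1-\varepsilon$.*

This leads to the answer to the first question.

**Proposition 2.** *GAP is EXP-complete under polynomial-time many-one reductions, even on binary networks with at most two parents per node and treewidth at most $6$. There is a constant $\delta>0$ such that no deterministic algorithm solves it on these networks in time $O(2^{s^\delta})$, where $s$ is the input length. In particular, epistemic inference at bounded treewidth and bounded cardinality has no polynomial-time approximation scheme.*

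### 3.3. The case of binary polytrees

If $\mathcal B$ consists of isolated vacuous nodes, no mask is needed and $\mathrm{val}(\mathcal B,H)$ is the maximum cut of $H$. The construction then produces a polytree.

**Proposition 3.** *GAP is NP-hard on binary polytrees in which every node has at most two parents and only the roots are imprecise.*

On these same networks, the algorithm of [6] computes the strong upper probability exactly in polynomial time. With at most one parent per node, epistemic inference is polynomial as well [8], so the bound of two parents cannot be lowered unless P = NP.

For exact inference, Lemma 2 can be used with an exponentially small $\eta$, which gives a counting problem.

**Proposition 4.** *On the class of polytrees of Proposition 3, computing $\overline P(O=+1)$ exactly is #P-hard under polynomial-time Turing reductions.*

## Appendix A. Supplemental material

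**Proof of Lemma 1.** (a) The probability given $x_U$ is an average of probabilities given $x_{\mathrm{nd}(v)}$, all with the same parent values. It thus lies in the same interval. A directed path that ends in an ancestral set $A$ lies entirely in $A$. Hence the non-descendants of $v$ in $\mathcal N_A$ are $\mathrm{nd}(v)\cap A$, which gives the second claim.

(b) List the nodes in a topological order that starts with $A$. By (a) and the chain rule, every $P\in\mathcal E(\mathcal N)$ has the stated form.

Conversely, let $P$ have this form and fix $v$. The set $U=\mathrm{nd}(v)\cup\{v\}$ is ancestral. Sum out the nodes outside $U\cup A$ in reverse topological order, and then those of $A\setminus U$. This gives
$$
P(x_U)=P_A(x_{U\cap A})\prod_{w\in U\setminus A}p_w(x_w\mid x_{\mathrm{pa}(w)}).
$$
No child of $v$ lies in $U$. So $x_v$ occurs only in the first factor if $v\in A$, and only in $p_v$ otherwise. In both cases (1) follows.

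(c) The non-descendants of a node are its non-descendants in its own component, together with all the other components. Both claims follow by substituting this into (1). ∎

**Proof of Lemma 2.** Let $\mathcal A$ be the network formed by $\mathcal B$, the masks, the coins and $V$. Let $M$ be the product of the masks, with $M=1$ if there are none. By (2), $\overline{\mathbb E}[O]$ is the maximum of $\mathbb E_P[VMS]$ over $\mathcal E(\mathcal A)$. The coins and $V$ are isolated in $\mathcal A$.

For the upper bound, take $P\in\mathcal E(\mathcal A)$. The mean of $V$ given all other nodes lies in $[-\eta,\eta]$, so
$$
\mathbb E_P[VMS]\le\eta\,\mathbb E_P|S|.
$$
By Lemma 1(a), the marginal $P_0$ of $P$ on $\mathcal B$ belongs to $\mathcal E(\mathcal B)$. Moreover, given $\mathcal B$ and $C_1,\dots,C_{j-1}$, the probability of $C_j=+1$ is within $\eta$ of $\mu_j$. Drawing the coins in turn, we can couple the law of the base and coins under $P$ with $P_0\otimes\mu$ so that they differ with probability at most $d\eta$. Since $0\le|S|\le1$, we get $\mathbb E_P|S|\le\Phi+d\eta$.

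For the lower bound, let $P_0$ attain $\Phi$. Independently draw the base from $P_0$, the coins from $\mu$ and the masks uniformly. Then draw $V$ with
$$
P(V=v\mid\text{all other nodes})=\tfrac12\big(1+\eta\,v\,M\operatorname{sgn}S\big). \tag{A.1}
$$
This gives $\mathbb E_P[VMS]=\eta\Phi$. It remains to check (1).

- For vacuous nodes, including the masks, there is nothing to check. For $V$, use (A.1).
- Given all other nodes, the probability of $C_j=+1$ is $\mu_jw_+/(\mu_jw_++(1-\mu_j)w_-)$, for some $w_\pm\in[1-\eta,1+\eta]$. Its distance from $\mu_j$ is
$$
\frac{\mu_j(1-\mu_j)\,|w_+-w_-|}{\mu_jw_++(1-\mu_j)w_-}\le\frac{\eta}{2(1-\eta)}\le\eta .
$$
- Let $u$ be a non-vacuous node of $\mathcal B$. Its mask is a descendant of $u$, and is therefore summed out in (1). As $S$ does not involve $M_u$, this summation cancels the second term of (A.1). What remains is the product of $P_0$, $\mu$ and the uniform law on $V$ and the other masks. Condition (1) at $u$ is thus inherited from $P_0$. ∎

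**Proof of Lemma 3.** We have $18n^3<\theta_i\le36n^3$, so each of the $T$ summands in (3) has absolute value at most $D$. A vertex summand divided by $D$ is computed by two gates: the first reads $y_i$ and the noise coin, and the second multiplies by the switch. An edge summand needs one gate, which reads its two coins. A chain of gates $(a,b)\mapsto((t-1)a+b)/t$, for $t=2,\dots,T$, computes their running average. Hence $S$ is a formula.

Condition on the set $J$ of switches that are on. Then $TD\cdot S=\Theta_J+\Xi_J$, where $\Theta_J$ is the sum of the constants and $\Xi_J$ is the sum of the noise terms. The number $\Theta_J$ is a multiple of $6$. The variable $\Xi_J$ has mean zero and satisfies $|\Xi_J|\le2|J|$.

We claim that, for $1\le|J|\le3$, we have $\Theta_J=0$ exactly when $J$ consists of an edge and its two ends.

- If $J$ has only vertices or only edges, all its constants have the same sign.
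- If $J$ has one vertex and at least one edge, then $\Theta_J<0$, because $\theta_h\le36n^3<\theta_i+\theta_j$.
- If $J$ has two vertices $h,h'$ and an edge $\{i,j\}$, then $\Theta_J=0$ means
$$
2n(h^2+h'^2)+(h+h')=2n(i^2+j^2)+(i+j).
$$
Both $h+h'$ and $i+j$ are smaller than $2n$. The two pairs thus have the same sum and the same sum of squares, so they coincide.

If $|J|\le3$ and $\Theta_J\ne0$, then $|\Xi_J|\le6\le|\Theta_J|$. Therefore $\mathbb E|\Theta_J+\Xi_J|=|\Theta_J|$, whatever $y$ is. If $J$ is an edge with its ends, Example 2 gives the value $16/9$, plus $1/9$ when the edge is cut. Each such $J$ has probability $p^3(1-p)^{T-3}$.

The sets with $|J|\le3$ thus contribute $c+\kappa\,\mathrm{cut}_H(y)$ to $\mathbb E_\mu|S|$. Here $c\in[0,1]$ is their contribution at $y=(1,\dots,1)$, a sum of $O(T^3)$ explicit terms.

Finally, $pT\le1/2$ gives $\kappa\ge p^3/(18TD)$. The remaining sets contribute a nonnegative amount that is at most
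$$
\mu(|J|\ge4)\le\frac{T^4p^4}{24}=\frac{\gamma p^3}{48TD}\le\frac{\kappa\gamma}2 .\qquad∎
$$

**Proof of Lemma 4.** Let $\alpha=(\sqrt5-1)/2$, and choose a rational $\alpha'$ within $\Delta/16$ of $\alpha$. Give $O$ a precise child that equals $+1$ with probability $\alpha'+(O-\tau)/8\in[0,1]$. Its upper probability $\pi_0$ is at least $\alpha+\Delta/16$ in the first case, and at most $\alpha-\Delta/16$ in the second.

Suppose that the output of a network is true with upper probability $\pi$. Take four disjoint copies and attach $(O_1\wedge O_2)\vee(O_3\wedge O_4)$ to their outputs. By Lemma 1(c), each $O_j$ is true with probability at most $\pi$ given the preceding outputs. The outputs can therefore be coupled below four independent bits of probability $\pi$. The formula is monotone, so its upper probability is at most
$$
\psi(\pi)=1-(1-\pi^2)^2 .
$$
A product of four maximizing distributions attains this value. Iterating the construction gives upper probabilities $\pi_{t+1}=\psi(\pi_t)$.

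We have
$$
\psi(\pi)-\pi=(\pi-\alpha)\cdot\pi(1-\pi)(\pi+\alpha+1).
$$
Thus the sequence moves monotonically away from $\alpha$. On $[1/8,7/8]$, the factor multiplying $\pi-\alpha$ exceeds $1/6$, so the distance from $\alpha$ grows by a factor of at least $7/6$. After $\lceil\log_{7/6}(16/\Delta)\rceil$ steps, the sequence is within $1/8$ of $1$ in the first case, and of $0$ in the second. The number $N_1$ of nodes is then polynomial in the input length and $1/\Delta$.

Let $e$ be the distance from the relevant endpoint. Since $\psi(\pi)\le2\pi^2$ and $1-\psi(\pi)\le4(1-\pi)^2$, each further step replaces $4e$ by at most $(4e)^2$. After $j=\lceil\log_2(N_1+1)\rceil$ further steps, we have $e\le2^{-2^j}$. The final number of nodes satisfies $N+1=4^j(N_1+1)\le2^{3j}$. So $N$ is polynomial and $e\le2^{-N^{1/3}}$. ∎

**Proof of Proposition 1.** Apply Lemma 2 to the formula (3), with $d=2T$ and $\eta=\kappa\gamma/(4T)$. Since $\eta\le p\le1/3$, all the intervals lie in $[0,1]$. Lemma 3 and $d\eta=\kappa\gamma/2$ give
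$$
\eta\big(c+\kappa\,\mathrm{val}(\mathcal B,H)\big)\le\overline{\mathbb E}[O]\le\eta\big(c+\kappa\,\mathrm{val}(\mathcal B,H)+\kappa\gamma\big).
$$
Now apply Lemma 4 with $\tau=\eta(c+\kappa\beta-\kappa\gamma/2)\in[-1,1]$ and $\Delta=\eta\kappa\gamma/2$. As $\kappa\ge p^3/(18TD)$, the number $1/\Delta$ is polynomially bounded in $T$ and $1/\gamma$. All the parameters have polynomial bit length. ∎

**Proof of Lemma 5.** Take the game of Section 2.3. Let $\mathbb F$ be a field of characteristic $2$ with $m+2\le|\mathbb F|\le2(m+2)$. Choose distinct nonzero $t_0,\dots,t_m\in\mathbb F$. Let $\lambda_0,\dots,\lambda_m$ be the Lagrange coefficients such that $h(0)=\sum_j\lambda_jh(t_j)$ for every polynomial $h$ of degree at most $m$. Let $\mathrm{dec}:\mathbb F^b\to\{0,1\}^b$ replace each nonzero coordinate by $1$.

*The view game.* Its bits encode the string $r$, a vector $z\in\mathbb F^m$, and a vector $u^{ij}\in\mathbb F^m$ for each $1\le i\le k$ and $0\le j\le m$. For each pair $(i,j)$ there are $m+2$ respondents, with answers in $\mathbb F^b$:

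- for $0\le s\le m$, the answer $A^{ij}_s$ has the view $(r,\,u^{ij}_1,\dots,u^{ij}_s,\,z_{s+1},\dots,z_m)$;
- the answer $A^{ij}_*$ has the view $u^{ij}$.

Write $w^{ij}=g_i(r)+t_jz$. The referee accepts when all the following tests pass.

1. For all $i,j$ and $1\le s\le m$: if $u^{ij}_s=w^{ij}_s$, then $A^{ij}_{s-1}=A^{ij}_s$.
2. For all $i,j$: $A^{ij}_m=A^{ij}_*$.
3. $\mathrm{Acc}(r,a_1,\dots,a_k)$ holds for $a_i=\mathrm{dec}\big(\sum_j\lambda_jA^{ij}_0\big)$.

The game can be built in polynomial time. Set $\Gamma=1+k(m+1)(m|\mathbb F|+1)$.

*The case $\omega\in L$.* Let $\tilde f_i:\mathbb F^m\to\mathbb F^b$ be the multilinear extension of $f_i$. Use the answers
$$
A^{ij}_s=\tilde f_i(u^{ij}_1,\dots,u^{ij}_s,w^{ij}_{s+1},\dots,w^{ij}_m),\qquad A^{ij}_*=\tilde f_i(u^{ij}).
$$
Each is a function of its own view, and tests 1 and 2 always pass. The polynomial $t\mapsto\tilde f_i(g_i(r)+tz)$ has degree at most $m$, so test 3 recovers $a_i=f_i(g_i(r))$. The rejection probability is negligible, and hence at most $1/(4\Gamma)$ for long inputs.

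*The case $\omega\notin L$.* Fix a strategy that respects the views, with rejection probability $\varepsilon$ under uniform bits. Run it under another law $\mathcal D$ of the bits, in which $r$ and $z$ are independent and uniform, and $u^{ij}=w^{ij}$ for all $i,j$.

The union of the views of $A^{ij}_{s-1}$ and $A^{ij}_s$ is
$$
(r,\,u^{ij}_1,\dots,u^{ij}_s,\,z_s,\dots,z_m). \tag{A.2}
$$
Since $t_j\ne0$, under $\mathcal D$ the coordinates $u^{ij}_1,\dots,u^{ij}_{s-1}$ are uniform and independent of $(r,z_s,\dots,z_m)$. The law of (A.2) under $\mathcal D$ is therefore the uniform law conditioned on $u^{ij}_s=w^{ij}_s$. This event is determined by (A.2) and has uniform probability $1/|\mathbb F|$. The joint law of the two answers depends only on (A.2), so test 1 gives
$$
\Pr_{\mathcal D}\big(A^{ij}_{s-1}\ne A^{ij}_s\big)\le|\mathbb F|\,\varepsilon .
$$
An instance of test 2 depends only on $(r,u^{ij})$, and test 3 only on $(r,z)$. Each of these tuples is uniform under $\mathcal D$, so each of these tests fails with probability at most $\varepsilon$. By a union bound, with probability at least $1-\Gamma\varepsilon$ under $\mathcal D$,
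$$
\mathrm{Acc}(r,a_1,\dots,a_k)\ \text{ holds for }\ a_i=\mathrm{dec}\Big(\sum_j\lambda_jA^{ij}_*\Big). \tag{A.3}
$$

We now define a strategy for the original game. On arbitrary questions $q_1,\dots,q_k$, draw a uniform $z'\in\mathbb F^m$, set $u^{ij}=q_i+t_jz'$, and set all remaining bits to zero. Sample the answers $A^{ij}_*$ and return the $a_i$ of (A.3).

For a set $I$ of provers, the joint law of the $A^{ij}_*$ with $i\in I$ depends only on the corresponding $u^{ij}$. After averaging over $z'$, it depends only on $(q_i)_{i\in I}$. The strategy is thus no-signaling. On the questions $q_i=g_i(r)$, the joint law of $r$ and the $A^{ij}_*$ is the same as under $\mathcal D$, because their views contain only the $u^{ij}$. Soundness gives $1-\Gamma\varepsilon\le1/2$, that is, $\varepsilon\ge1/(2\Gamma)$. ∎

**Proof of Lemma 6.** A triangle contributes $0$ to the cut if its three values agree, and $2$ otherwise. This also holds for $(a,a,w)$ with its loop omitted. Since $\bot$ is false, the first two triangles of a gate contribute $2$ each exactly when $a\vee w$ and $b\vee w$ hold. The third then excludes only the case where $a,b,w$ are all true. So the gate contributes $6$ exactly when $w=\mathrm{NAND}(a,b)$. It follows that
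$$
\mathrm{cut}_H\le6G+1-\mathbb 1[\text{the referee rejects the decoded answers}], \tag{A.4}
$$
with equality when all gate nodes carry their correct values.

Let $Y_\nu$ be the vector of shares on the path of $Q_\nu$, and let the subscript $-\nu$ denote all indices other than $\nu$. The non-descendants of $Q_\nu$ are $\bot$, $Q_{-\nu}$, $Y_{-\nu}$ and $W_1,\dots,W_{\nu-1}$.

For the first claim, draw $Q$ uniformly. Independently for each answer bit, draw its shares uniformly subject to their product being the value prescribed by the strategy. Set $\bot=W_1=\dots=W_\ell=-1$, and give the gate nodes their correct values.

Fix $\nu$ and an answer bit. If its view contains $Q_\nu$, its shares outside $Y_\nu$ are uniform. Otherwise, its prescribed value does not depend on $Q_\nu$. Hence the law of $Y_{-\nu}$ given $Q$ does not depend on $Q_\nu$, and $Q_\nu$ is uniform given its non-descendants. The node $\bot$ satisfies its constraint and all other nodes are vacuous. The distribution therefore belongs to $\mathcal E(\mathcal B)$, and (A.4) holds with equality.

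For the second claim, take $P_0\in\mathcal E(\mathcal B)$. By Lemma 1(a), $Q_\nu$ is uniform given $(Q_{-\nu},Y_{-\nu})$. Thus $Q$ is uniform, and the law of $Y_{-\nu}$ given $Q$ does not depend on $Q_\nu$. For any set $I$ of indices, changing the bits outside $I$ one at a time shows that the law of $Y_I$ given $Q$ depends only on $Q_I$.

The decoded answers of a set of respondents are functions of $Y_I$, where $I$ is the union of their views. The decoded answers therefore form a strategy that respects the views. Taking expectations in (A.4) proves the claim. ∎

**Proof of Proposition 2.** The exponential upper bound was noted in Section 2.2. Let $L\in\mathrm{EXP}$. By Lemmas 5 and 6, we can apply Proposition 1 with
$$
\beta=6G+1-\frac1{4\Gamma},\qquad\gamma=\frac1{8\Gamma}.
$$
In polynomial time, this gives an instance that is high if $\omega\in L$ and low otherwise. The finitely many short inputs are mapped to fixed instances. Every node has at most two parents.

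It remains to bound the treewidth. Number the nodes of $\mathcal B$ as follows: first $\bot$, then the path from $Q_\nu$ to $W_\nu$ for $\nu=1,\dots,\ell$, and then $W_{\ell+1},\dots,W_{\ell+G}$. Compute $V\prod_uM_u$ as a running product and $S$ as a running average, both in this order, with the edge summands last.

List the nodes of the network of Lemma 2 in the following topological order.

1. List $V$.
2. For each base node in turn, list the node itself. If it has a mask, list the mask and the next gate of the running product. Then list its noise coin, its first gate, its switch coin, its second gate and the next gate of the running average.
3. For each edge, list its two coins, its gate and the next gate of the running average.
4. List $O$.

Call a listed node *live* while it has an unlisted child. At any moment, the live nodes are among:

- the latest node $W_t$ and the latest other base node;
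- the current running product and the current running average;
- at most two further nodes of the mask or summand being processed.

There are thus at most $6$ live nodes. For each node $v$, form a bag from $v$ and the nodes that are live just before $v$ is listed. This bag contains $v$ and all its parents, and every node occurs in consecutive bags. The bags form a path decomposition of the moral graph of width at most $6$.

Each gate added in Lemma 4 contributes a pendant edge, or a triangle that meets two previously disconnected graphs in one vertex each. The treewidth therefore stays at most $6$.

Finally, the time hierarchy theorem gives a language in EXP that cannot be decided in time $O(2^{|\omega|})$. For long inputs, its instances have length at most $|\omega|^a$, for some constant $a$. Taking $\delta=1/(2a)$ gives the time lower bound. The claim on approximation schemes follows from Section 2.2. ∎

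**Proof of Proposition 3.** Deciding whether a graph $H$ has a cut with at least $\beta$ edges, for an integer $\beta$, is NP-complete [20]. Let $\mathcal B$ have one isolated vacuous node per vertex. Then $\mathcal E(\mathcal B)$ contains all distributions, so $\mathrm{val}(\mathcal B,H)$ is the maximum cut. Apply Proposition 1 with $\gamma=1/2$.

There are no masks, and every node other than the final output has exactly one child. The network is therefore a polytree. Its non-root nodes are gates, which are precise and have at most two parents. ∎

**Proof of Proposition 4.** Counting the perfect matchings of a graph is #P-hard [21]. Take a graph with vertices $1,\dots,n$ and $d\ge1$ edges. Put
$$
w_{\{i,j\}}=(d+1)^i+(d+1)^j,\qquad t=\sum_{i=1}^n(d+1)^i,\qquad D'=(d+2)t .
$$
Adding edge weights produces no carries in base $d+1$. So a set of edges has total weight $t$ exactly when it is a perfect matching.

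Give each edge a switch $I_e\in\{0,1\}$ of nominal probability $1/2$. For $h\in\{-1,0,1\}$, let
$$
S_h=\frac1{D'}\Big(\sum_ew_eI_e-t+h\Big),\qquad\Phi_h=\mathbb E_\mu|S_h| .
$$
The function $S_h$ is a formula, since it is the average of the $d$ one-argument gates $(d\,w_eI_e-t+h)/D'$. The number $\Phi_h$ is an integer multiple of $\rho=2^{-d}/D'$.

Apply Lemma 2 with an empty base and $\eta=\rho/(2d)$. This produces a polytree of the required class and of polynomial size, with
$$
\Phi_h\le\frac{2\overline P(O=+1)-1}{\eta}\le\Phi_h+\frac\rho2 .
$$
One exact inference therefore determines $\Phi_h$.

For an integer $x$, the quantity $|x-1|-2|x|+|x+1|$ equals $2$ if $x=0$, and $0$ otherwise. Hence the number of perfect matchings is $(\Phi_{-1}-2\Phi_0+\Phi_1)/(2\rho)$, and three inferences compute it. ∎
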